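# HOW MANY SUFFICIENT DECREASE TESTS DOES A PARTICLE SWARM NEED TO STOP AT A NEARLY STATIONARY BEST POINT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle Swarm Optimization (PSO) uses only the ranking of the points it evaluates, and returns the best of them. We consider all methods of this kind which may also read the actual function values $s$ times. The objective has an $L$-Lipschitz gradient, an initial gap at most $\Delta$, and an initial level set within a ball of radius $R$. Set $K=L\Delta/\varepsilon^2$. We give a modified PSO which makes at most $s$ sufficient decrease tests, and stops within $O(K\delta^{-1/(s+1)})$ generations at a best point that is $\varepsilon$-stationary with probability at least $1-\delta$. For $s+1\le cK$ and $R\ge C\sqrt{\Delta/L}$, with absolute constants $c$ and $C$, we prove two converses. First, for $\delta\le1/2$ this order is optimal among methods making $N$ evaluations in dimension $n\ge K\log(KN)$. Second, success with probability one requires at least $\frac1{16}\exp(cn/(s+1))$ evaluations, whereas $O(nK)$ evaluations suffice when $25K$ tests are allowed.

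**Key Words:** Unconstrained Optimization, Particle Swarm Optimization, Derivative-free methods, Sufficient decrease, Oracle complexity.

**AMS Subject Classification:** 90C56, 90C59, 90C60.

## 1 Introduction

When each function value comes from a long simulation, a run of an optimization method must be stopped at some finite time. The user then takes the best design found, and would like to know that no small change improves it much. We study the cost of this requirement for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and possibly non-convex, and derivatives are not available.

PSO [9] is a popular heuristic for (1), but its best point $p_g$ need not approach a stationary point. Campana, Fasano and Peri [5] set out to change PSO as little as possible, so that the gradient vanishes along the best points. Their algorithms add local search directions and a *sufficient decrease test*, following Lucidi and Sciandrone [12]. The test is applied at every iteration, and the conclusions are asymptotic.

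The two additions are of different natures. Search directions can be generated from the ranking of the evaluated points, which is the information PSO already uses. The test asks by how much $f$ has decreased, and no ranking reveals that. We therefore measure a modification of PSO by the number $s$ of times it reads function values, and we ask how small $s$ can be.

Let $K=L\Delta/\varepsilon^2$ be the usual complexity of steepest descent, and let $\delta$ be the admissible probability of failure. We prove that the number of generations needed to stop with $\|\nabla f(p_g)\|\le\varepsilon$ is of the order

$$K\,\delta^{-1/(s+1)}.$$

The upper bound holds in every dimension. The lower bound holds for all methods returning their best point, provided that $\delta\le1/2$, $s+1\le cK$, the dimension is at least $K\log(KN)$ for $N$ evaluations, and the level set may have radius $C\sqrt{\Delta/L}$.

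For guarantees which hold in every run, as those of [5] do, there is a threshold. With $25K$ tests, $O(nK)$ evaluations are enough. With $s+1\le cK$, and the same condition on the radius, the number of evaluations must be exponential in $n/(s+1)$.

Superscripts denote iterations. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$-th unit vector, and $t_+=\max\{t,0\}$. All constants in $O(\cdot)$ are absolute.

Sections 2–3 describe the methods considered and the earlier work, and Section 4 states the main theorem. Section 5 collects three tools. Section 6 proves the upper bound, and Sections 7–8 prove the lower bounds.

## 2 A generalized scheme for PSO hybrids

The PSO iteration moves $P$ particles, with positions $z_j^k$ and speeds $v_j^k$, by

$$v_j^{k+1}=w\,v_j^k+c_p\,r_p\otimes(p_j^k-z_j^k)+c_g\,r_g\otimes(p_g^k-z_j^k),\qquad z_j^{k+1}=z_j^k+v_j^{k+1}. \tag{2}$$

Here $r_p$ and $r_g$ are random vectors and $\otimes$ is the entrywise product. The point $p_j^k$ is the best position of particle $j$, and $p_g^k$ is the best point found so far. The function enters (2) only through comparisons. The next definition keeps this feature and drops the particular formula.

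**Definition 2.1** *A* method *starts at $x^0=0$ and works in* generations.

- *In each generation it submits a finite nonempty list of points for evaluation. The first list contains $x^0$. It is then told the ranking, with ties, of all the points evaluated so far.*
- *After a generation it may ask for a* readout, *which gives the exact values of $f$ at all the points evaluated so far.*
- *It then starts another generation, or stops and returns an evaluated point $p_g$ of least value.*

*Its choices are arbitrary measurable functions of the answers received and of a random seed.*

No limit is placed on memory or arithmetic. Iteration (2) needs no readouts, whatever its coefficients. The same holds for pattern search with simple decrease [10], and for its combination with a swarm as in [16]. A sufficient decrease test costs one readout, although it uses only one bit of it.

## 3 Issues on the use of function values

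Direct search methods usually obtain global convergence either from a mesh or from sufficient decrease [10]. With sufficient decrease, Vicente [17] proved a worst-case bound of order $\varepsilon^{-2}$. This order cannot be improved in high dimension, even with derivatives [6], or with polynomially many evaluations per generation [19].

Comparisons alone suffice to *visit* an $\varepsilon$-stationary point at polynomial cost [4, 18], and to estimate gradient directions [14]. Wang et al. [18] point out that comparisons do not give access to the gradient norm. They suggest returning the best iterate, as a heuristic without a certificate. Scheinberg and Xiong [13] instead measure optimality through the level sets. Two issues remain.

1. The gradient norm cannot be measured from ranks, but ranks can bound it. If $\nabla f$ is $L$-Lipschitz and $f(x\pm\alpha e_j)\ge f(x)$ for all $j$, then $\|\nabla f(x)\|\le\sqrt nL\alpha/2$. Can some rank-based method reach a certificate of any kind at its best point, at polynomial cost?

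2. If function values are needed, how often are they needed?

To our knowledge neither issue has been settled. The exponential bounds of Doerr and Lengler [7] for elitist algorithms concern discrete global optimization with restricted memory. In our setting the method remembers everything, and only its output is prescribed.

## 4 Our complexity framework

Let $\mathcal F=\mathcal F_n(L,\Delta,R)$ be the class of functions $f\in C^1(\mathbb R^n)$ such that $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and

$$\mathcal L_0=\{x: f(x)\le f(0)\}\subseteq\{x:\|x\|\le R\}.$$

The method may know all these constants. We fix $\varepsilon>0$ and assume that $K=L\Delta/\varepsilon^2\ge1$.

**Definition 4.1** *A run* succeeds within the budget $(T,N,s)$ *if it stops after at most $T$ generations, $N$ evaluations and $s$ readouts, and $\|\nabla f(p_g)\|\le\varepsilon$. Otherwise it* fails.

**Theorem 4.1** *There are absolute constants $c,C>0$ such that the following holds for every integer $s\ge0$.*

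**(a)** *For every $\delta\in(0,1)$ there is a method which, on every $f\in\mathcal F$, succeeds with probability at least $1-\delta$ within a budget $(T,N,s)$ with*

$$T=O\big(K\delta^{-1/(s+1)}\big),\qquad N=O(nT).$$

*If $s\ge\lfloor25K\rfloor$, there is a method which always succeeds, with $T=O(K)$ and $N=O(nK)$. In both cases each readout is a single sufficient decrease test.*

*In (b)–(d) assume that $s+1\le cK$ and $R\ge C\sqrt{\Delta/L}$.*

**(b)** *Let $0<\delta\le1/2$ and $n\ge K\log(KN)$. If a method succeeds within $(T,N,s)$ with probability at least $1-\delta$ on every $f\in\mathcal F$, then*

$$T\ge c\,K\,\delta^{-1/(s+1)}.$$

**(c)** *If a method succeeds within $(T,N,s)$ with probability one on every $f\in\mathcal F$, then*

$$N\ge\tfrac1{16}\exp\Big(\frac{c\,n}{s+1}\Big).$$

**(d)** *Suppose that a method makes no readouts, and that on every $f\in\mathcal F$ it has probability zero of stopping with $\|\nabla f(p_g)\|>\varepsilon$. Then on some $f\in\mathcal F$ it makes more than $\frac1{16}e^{cn}$ evaluations with probability at least $3/4$.*

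Item (d) answers the first issue of Section 3 in the negative. It covers every stopping rule based on positions and ranks, such as those using the diameter of the swarm or the size of a mesh. Items (a)–(c) answer the second issue. For example, $\lceil\log_2(1/\delta)\rceil$ tests are enough to retain $O(K)$ generations. Conversely, under the hypotheses of (b), a bound $T\le C'K$ with $C'>c$ forces $s+1\ge\log(1/\delta)/\log(C'/c)$.

**Remark 4.1** For fixed $L,\Delta,R,\varepsilon$, exponential growth in $n$ is the correct order in (c) and (d). The ball of radius $R$ has an $(\varepsilon/L)$-net with at most $(1+2LR/\varepsilon)^n$ points. After evaluating it we have $f(p_g)-\min f\le\varepsilon^2/(2L)$. Hence $\|\nabla f(p_g)\|^2\le2L(f(p_g)-\min f)\le\varepsilon^2$.

## 5 Preliminary theoretical results

We first need a descent direction computed from ranks in a bounded number of generations. The procedure PSO-gen of [5] evaluates $2n$ points attached to the particles, and joins the worst of them to the best. In Table 1 we use the same kind of points, but the segment serves as a graduated scale against which they are ranked. A different estimator, based on bisection, is given in [14].

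> **Data.** $x,z_1,\dots,z_n\in\mathbb R^n$ and $\alpha>0$. Set $\xi=\alpha/(56\sqrt n)$ and $M=\lceil16\sqrt n\rceil$.
>
> **Step 1.** Let $\bar z_j$ be the projection of $z_j$ onto the ball with center $x$ and radius $\xi$. Evaluate the $2n$ points $\bar z_j$ and $\bar z_j+\xi e_j$. Let $w^-$ be a best one and $w^+$ a worst one.
>
> **Step 2.** Evaluate $w_i=w^-+\frac iM(w^+-w^-)$, $i=1,\dots,M$. For each point $w$ of Step 1, set $\rho(w)=\#\{i: f(w_i)\le f(w)\}$.
>
> **Step 3.** Define $\pi\in\mathbb R^n$ by $\pi_j=\rho(\bar z_j+\xi e_j)-\rho(\bar z_j)$. Return $d=-\pi/\|\pi\|$, or $d=0$ if $\pi=0$.

Table 1. The procedure RANK-gen$(x;z_1,\dots,z_n;\alpha)$.

**Proposition 5.1** *If $\nabla f$ is $L$-Lipschitz, the direction returned by* RANK-gen *satisfies*

$$f(x+\alpha d)\le f(x)-\frac\alpha2\|\nabla f(x)\|+L\alpha^2. \tag{3}$$

**Proof.** Let $g=\nabla f(x)$. All the points of Table 1 lie within $2\xi$ of $x$. At these points $f$ differs from its linearization at $x$ by at most $\zeta=2L\xi^2$. Setting $D=f(w^+)-f(w^-)$, we obtain

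$$D\le4\xi\|g\|+2\zeta,\qquad \big|f(w_i)-f(w^-)-iD/M\big|\le2\zeta .$$

Take a point $w$ of Step 1 and let $t=f(w)-f(w^-)\in[0,D]$. The count $\rho(w)$ includes every $i$ with $iD/M\le t-2\zeta$, and no $i$ with $iD/M>t+2\zeta$. Therefore

$$t-2\zeta-D/M\le\rho(w)D/M\le t+2\zeta,$$

and this is also true when $D=0$. Since $|f(\bar z_j+\xi e_j)-f(\bar z_j)-\xi g_j|\le2\zeta$, the vector $\tilde g=D\pi/(M\xi)$ satisfies

$$\|\tilde g-g\|\le\frac{\sqrt n}{\xi}\Big(\frac DM+6\zeta\Big)\le\frac{\|g\|}4+14\sqrt nL\xi=\frac{\|g\|+L\alpha}4 .$$

In all cases $\tilde g^Td=-\|\tilde g\|$ and $\|d\|\le1$. Hence

$$g^Td\le-\|g\|+2\|\tilde g-g\|\le(L\alpha-\|g\|)/2.$$

Now (3) follows from $f(x+\alpha d)\le f(x)+\alpha g^Td+L\alpha^2/2$. □

The second tool is a monotone variant of the chain function of Carmon, Duchi, Hinder and Sidford [6]. Fix nondecreasing $C^\infty$ functions $\Psi,\Phi:\mathbb R\to[0,1]$ such that

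- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi=0$ on $(-\infty,-2]$, $\Phi=1$ on $[3,\infty)$, $\Phi'\ge1/4$ on $[-1,2]$, and $\Phi(2)\ge15/16$.

For $t\in\mathbb R^\ell$, with the convention $t_0=1$, set

$$Z(t)=\frac1\ell\sum_{j=1}^\ell\Psi(t_{j-1})\Phi(t_j)\in[0,1].$$

**Proposition 5.2** *There is an absolute constant $C_0\ge1$ such that:*

*(a) $\|\nabla Z\|\le C_0/\sqrt\ell$ and $\|\nabla^2Z\|\le C_0/\ell$. Moreover $\partial_jZ\ge0$, and $\partial_jZ(t)=0$ if $t_j\ge3$.*

*(b) If all $t_j\ge-1$ and $Z(t)<15/16$, then some $j$ satisfies $t_j<2$ and $\partial_jZ(t)\ge1/(4\ell)$.*

*(c) If $1\le j\le\ell$ and $|t_i|\le1/2$ for all $i\ge j$, then $Z(t)=Z(t_1,\dots,t_j,0,\dots,0)\le j/\ell$.*

**Proof.** We have $\ell\,\partial_jZ=\Psi(t_{j-1})\Phi'(t_j)+\Psi'(t_j)\Phi(t_{j+1})$, without the second term for $j=\ell$. The Hessian is tridiagonal with entries $O(1/\ell)$. This gives (a). In (b) some coordinate is less than $2$, and the first such coordinate has $\Psi(t_{j-1})=1$. In (c) all the terms after the $j$-th vanish, at both arguments. □

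The third tool is the standard estimate for spherical caps [3, Lemma 2.2].

**Proposition 5.3** *Let $u$ be uniform on the unit sphere of a subspace of dimension $D$. For fixed $x\neq0$ and $t>0$,*

$$\Pr(|u^Tx|>t)\le2\exp\big(-Dt^2/(2\|x\|^2)\big). \qquad □$$

## 6 A new algorithm

The Algorithm DF-R in Table 2 alternates PSO iterations with local steps, as the algorithms of [5] do. It tests for sufficient decrease only at a few iterations, chosen at random in advance. Returning a random iterate, and checking several random candidates to raise the confidence, are devices used by Ghadimi and Lan [8] in stochastic optimization.

> **Data.** Integers $s\ge0$ and $I\ge s+1$, and $P\ge n$ particles. Set $\alpha=\varepsilon/(5L)$. Draw a uniformly random subset $\mathcal K\subseteq\{1,\dots,I\}$ of size $s+1$, independently of all other random choices. Evaluate $x^0$ and the particles, and set $k=1$.
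>
> **Step 1.** Perform one iteration (2), with any coefficients, and evaluate the particles. Let $x^k$ be a best point evaluated so far.
>
> **Step 2.** Compute $d^k$ by RANK-gen$(x^k;z_1^k,\dots,z_n^k;\alpha)$ and evaluate $x^k+\alpha d^k$. Let $\hat x^k$ be a best point among $x^k$ and the points evaluated in this step.
>
> **Step 3.** If $k=\max\mathcal K$, stop and return $\hat x^k$. For any other $k\in\mathcal K$, test whether
> $$f(\hat x^k)\le f(x^k)-L\alpha^2, \tag{4}$$
> and if (4) is false, stop and return $\hat x^k$.
>
> **Step 4.** Set $k=k+1$ and go to **Step 1**.

Table 2. The Algorithm DF-R.

**Proposition 6.1** *Let $f\in\mathcal F$. The Algorithm* DF-R *uses at most $4I+1$ generations, $O(PI)$ evaluations and $s$ readouts. It returns a best evaluated point $p_g$, and*

$$\Pr\big(\|\nabla f(p_g)\|>\varepsilon\big)\le(25K/I)^{s+1}.$$

*If $s+1>25K$, then $\|\nabla f(p_g)\|\le\varepsilon$ in every run.*

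**Proof.** The counts follow from the tables, and $\hat x^k$ is a best point at the end of iteration $k$.

Suppose that (4) is false at iteration $k$. Then (3) gives $\|\nabla f(x^k)\|<4L\alpha$. Since $\|\hat x^k-x^k\|\le\alpha$, we get $\|\nabla f(\hat x^k)\|<5L\alpha=\varepsilon$.

Now let Steps 1–2 run for all $I$ iterations, and let $\mathcal D$ be the set of iterations at which (4) is true. This set is independent of $\mathcal K$. The best value never increases, so $|\mathcal D|\le\Delta/(L\alpha^2)=25K$. The returned gradient can exceed $\varepsilon$ only if $\mathcal K\subseteq\mathcal D$. Given $\mathcal D$, this has probability at most $(|\mathcal D|/I)^{s+1}$, and it is impossible if $s+1>25K$. □

**Proof of Theorem 4.1(a).** Take $P=n$. If $s<\lfloor25K\rfloor$, take $I=\lceil25K\delta^{-1/(s+1)}\rceil$. Otherwise reduce $s$ to $\lfloor25K\rfloor$ and take $I=s+1$. □

**Remark 6.1** The lower bounds depend on the requirement that the best point be returned. If an earlier and worse point were acceptable, one full readout after $\lfloor25K\rfloor+1$ iterations would identify an index at which (4) is false. Note also that $s$ is a cap and not an average. For $I\ge50K$ the expected number of tests in DF-R is at most $\sum_{j\ge0}2^{-j}=2$.

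## 7 How to generate worst-case functions

We build a sequence of wells, each twice as deep as the previous one. The entrance to a well can be found only from deep inside its predecessor. A method therefore cannot explore ahead without improving its best point. Ranks do not show whether the current well has full size or is extremely shallow, and so they do not show whether it is safe to stop.

A readout fixes the scale. We then give the current well its full size, and open an exit from it to a new region, where the scale is again unknown. Each such move consumes only a fraction of $\Delta$.

Hidden paths are classical in lower bounds for local search [1, 15], and regions hidden by concentration of measure appear in [11]. What we need in addition is a family of functions which share their rankings, have a small level set, and allow the scale to be chosen again after each readout.

### Definition of the family

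Fix integers $\ell\ge16$ and $B\ge\mu\ge1$. Set $\tau=10^{-4}$ and $a=10^5$. Fix an absolute constant $\kappa\ge1/\tau$ so large that, with $p=\lceil2\log_2\kappa\rceil$,

$$4\tau^2+9p/\kappa^2+(8001\,C_0/\kappa)^2\le1/4. \tag{5}$$

Set

$$\lambda=\kappa\sqrt\ell,\qquad r=3a\sqrt\mu,\qquad W=\lceil\log_2(32000\,C_0\kappa\lambda)\rceil .$$

Then $W\ge\max\{p,12\}$ and $W=O(\log\ell)$.

**Assumption 7.1** *The vectors $\eta_1,\dots,\eta_\mu\in\mathbb R^n$ are orthonormal. The unit vectors $u_1,\dots,u_{B\ell}$ are orthogonal to all the $\eta_i$, and $u_j^Tu_{j'}=0$ whenever $0<|j-j'|<W\ell$.*

For $1\le b\le B$ let $U_b$, the *block* $b$, be the matrix with columns $u_{(b-1)\ell+1},\dots,u_{b\ell}$. Any $W$ consecutive blocks are mutually orthogonal. Define

$$Z_b(x)=Z(\lambda U_b^Tx),\qquad y_i=\eta_i^Tx .$$

By Proposition 5.2, $\|\nabla Z_b\|\le C_0\kappa$ and $\|\nabla^2Z_b\|\le C_0\kappa^2$. For $1\le i\le\mu+1$ define

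$$c_i=a\sum_{l<i}\eta_l,\qquad q_i(x)=\tfrac12\|x-c_i\|^2,\qquad \mathcal A_i=\{x:q_i(x)<4\}.$$

The balls $\mathcal A_i$ are pairwise disjoint and lie in $\{\|x\|<r\}$.

Fix a convex $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,\tau]$ and $\sigma'=a$ on $[2\tau,\infty)$. Set $h=\sigma(a)-a^2/2$, so that $h\ge a^2/2-2\tau a\ge2a/\tau+1005$. We have

$$0\le\sigma(y)\le a(y-\tau)_+\le\frac{ay^2}{4\tau}, \tag{6}$$

$$\frac{y^2}2-\sigma(y)=\frac{(y-a)^2}2-h\ \text{ for }y\ge2\tau,\qquad \frac{y^2}2-\sigma(y)\ge-a\tau\ \text{ for }y\le2\tau, \tag{7}$$

$$y\le2\tau\ \text{ and }\ \sigma'(y)\le2\quad\Longrightarrow\quad\sigma(y)\le2\tau. \tag{8}$$

In particular $y^2/2-\sigma(y)\ge-h$ for all $y$.

Fix also a convex $C^\infty$ function $\chi$ with $\chi'=-1$ on $(-\infty,3]$ and $\chi=0$ on $[4,\infty)$. For $0<\theta\le1$ set

$$\varphi_\theta(q)=q+(1-\theta)\chi(q).$$

Then $\theta\le\varphi_\theta'\le1$. The function $\varphi_\theta$ is the identity on $[4,\infty)$, is affine with slope $\theta$ on $(-\infty,3]$, and maps $[0,4]$ into $[0,4]$.

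The members of our family are indexed by the sets $S=\{b_1<\dots<b_m\}\subseteq\{1,\dots,B\}$ with $0\le m\le\mu$. Put $b_0=0$. The indices $b$ with $b_{i-1}<b\le b_i$ are the *stages* of *epoch* $i$. For such a stage, let $Z_b^-=1$ if $b=b_{i-1}+1$, and $Z_b^-=Z_{b-1}$ otherwise. Define

$$E_b=Z_b^-+2Z_b-\tfrac12-q_i,\qquad X_i=Z_{b_i}+y_i-\tfrac12-q_i,\qquad \theta_i=2^{\,b_{i-1}+1-b_i},$$

$$G_i=80\sum_{b_{i-1}<b\le b_i}2^{\,b-b_i}(E_b)_+^2,\qquad J_i=(1-\theta_i)\chi(q_i)-G_i-(X_i)_+^2 .$$

The terms of $G_i$ are the wells, and $X_i$ describes the exit. Observe that

$$E_b\le\tfrac52-q_i,\qquad X_i\le\tfrac12+\sqrt{2q_i}-q_i\le1 .$$

Thus $J_i$ and $\nabla J_i$ vanish outside $\mathcal A_i$, and $-1001\le J_i\le4$. Finally set

$$F_S(x)=\frac{\|x\|^2}2-\Big[1-\Psi\Big(\frac{\|x\|}{2r}\Big)\Big]\sum_{i=1}^m\sigma(y_i)+\sum_{i=1}^mJ_i(x). \tag{9}$$

The factor in brackets equals $1$ for $\|x\|\le r$, and $0$ for $\|x\|\ge2r$.

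**Proposition 7.1** *There is an absolute constant $C_1\ge10\kappa$ such that, for every $S$:*

*(a) $\nabla F_S$ is $C_1$-Lipschitz and $F_S(0)-\inf F_S\le C_1\mu$. If $F_S(x)\le F_S(0)$, then $\|x\|<r$.*

*(b) For $1\le i\le m+1$, with $J_{m+1}=0$, we have on $\mathcal A_i$*

$$F_S=-(i-1)h+q_i-\sum_{l=i}^m\sigma(y_l)+J_i .$$

*(c) $F_S\ge4-ih$ on $\mathcal A_i$ for $i\le m$, and $F_S\ge4-mh$ outside $\mathcal A_{m+1}$.*

**Proof.** (a) The sum $\Sigma=\sum_i\sigma(y_i)$ satisfies $0\le\Sigma\le r\|x\|/3$ and $\|\nabla\Sigma\|\le r/3$. Its Hessian has norm at most $\max\sigma''$, since the $\eta_i$ are orthonormal. The bracket in (9) has gradient $O(1/r)$ and Hessian $O(1/r^2)$, and vanishes for $\|x\|\ge2r$. So its product with $\Sigma$ has Hessian $O(1)$.

On $\mathcal A_i$ the functions $q_i,E_b,X_i$ and their first two derivatives are $O(1)$. The weights in $G_i$ sum to at most $160$. Hence $\nabla J_i$ is $O(1)$-Lipschitz, and so is $\sum_i\nabla J_i$, because the balls are disjoint.

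Next, $F_S(0)\le4$, while $F_S\ge-mh-1001$ by (7). For $\|x\|\ge r$ we have $F_S\ge\|x\|^2/2-r\|x\|/3\ge r^2/6>4$.

(b) On $\mathcal A_i$ we have $y_l\ge a-\sqrt8\ge2\tau$ for $l<i$. Apply (7) to these coordinates.

(c) On $\mathcal A_i$ we have $\sum_{l\ge i}y_l^2\le8$. By (b) and (6),

$$F_S\ge-(i-1)h-2a/\tau-1001\ge4-ih .$$

It remains to consider $x$ outside $\mathcal A_1,\dots,\mathcal A_{m+1}$, where $F_S\ge\|x\|^2/2-\Sigma$. If $y_l\ge2\tau$ for all $l\le m$, the right-hand side equals $q_{m+1}-mh\ge4-mh$. Otherwise it is at least $-(m-1)h-a\tau\ge4-mh$. □

### What the ranks reveal

A *state* is a pair $(S',b)$, where $1\le b\le B$, $S'=\{b_1<\dots<b_{i-1}\}\subseteq\{1,\dots,b-1\}$ and $i\le\mu$. A set $S$ *continues* this state if $S\cap\{1,\dots,b-1\}=S'$ and $S\ne S'$. In that case $b$ is a stage of epoch $i$ of $S$.

A point $x$ is *early* for the state if $\|x\|\ge2r$, or if

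$$|y_l|\le\tau\ \ (l\ge i),\qquad Z_{b'}(x)\le\tfrac1{16}\ \ (b'>b),\qquad Z_b(x)-q_i(x)\le\tfrac38. \tag{10}$$

The following two functions depend only on the state, and not on its continuation:

$$\Gamma=80\sum_{b_{i-1}<b'\le b}2^{\,b'-b_{i-1}-1}(E_{b'})_+^2,\qquad H=F_{S'}+(i-1)h-\Gamma .$$

They involve only the blocks $1,\dots,b$ and the vectors $\eta_1,\dots,\eta_{i-1}$.

**Proposition 7.2** *If $S$ continues $(S',b)$ and $x$ is early for this state, then*

$$F_S(x)=\varphi_{\theta_i}(H(x))-(i-1)h. \tag{11}$$

*Hence all the continuations rank the early points in the same way. All the continuations containing $b$ give them the same values.*

**Proof.** We first claim that

$$F_S(x)=F_{S'}(x)+(1-\theta_i)\chi(q_i(x))-\theta_i\Gamma(x). \tag{12}$$

For $\|x\|\ge2r$ both sides equal $\|x\|^2/2$. Otherwise (10) holds. Its first condition gives $\sigma(y_l)=0$ for $l\ge i$, and $x\notin\mathcal A_l$ for $l>i$.

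Consider the later stages of epoch $i$, if there are any. We have $E_{b+1}\le\frac38+\frac18-\frac12=0$, and $E_{b'}\le\frac3{16}-\frac12<0$ for $b'>b+1$. Also $X_i\le\frac38+\tau-\frac12<0$. This proves (12).

If $q_i\ge4$, then $\chi(q_i)=\Gamma=0$, and $H\ge4$ by Proposition 7.1(c) applied to $S'$. So (11) holds.

If $q_i<4$, then $H=q_i-\Gamma$ by Proposition 7.1(b). Thus (12) reads $F_S+(i-1)h=\varphi_{\theta_i}(q_i)-\theta_i\Gamma$. Since $\Gamma>0$ only where $q_i<5/2$, the right-hand side equals $\varphi_{\theta_i}(q_i-\Gamma)$.

The last two assertions hold because $\varphi_{\theta_i}$ is strictly increasing, and because $b\in S$ forces $b_i=b$, which determines $\theta_i$. □

### Where the gradient is large

Fix an epoch $i\le m$ and write $\beta=b_i$. Let $x\in\mathcal A_i$ satisfy $y_l\le\tau$ for $i<l\le m$. Differentiating the formula in Proposition 7.1(b), with sums over the stages of the epoch, we obtain

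$$\nabla F_S(x)=A\,(x-c_i)-\sum_b\gamma_b\nabla Z_b-\big(\sigma'(y_i)+2(X_i)_+\big)\eta_i. \tag{13}$$

Here $\nu_b=160\cdot2^{b-\beta}(E_b)_+$, and

$$A=\varphi'_{\theta_i}(q_i)+\sum_b\nu_b+2(X_i)_+,\qquad \gamma_b=2\nu_b+\nu_{b+1}\ \ (b<\beta),\qquad \gamma_\beta=2\nu_\beta+2(X_i)_+ .$$

We have $0<A\le803$ and $0\le\gamma_b\le1600\cdot2^{b-\beta}$. It follows that, for every integer $j\ge0$,

$$\sum_{b\le\beta-j}\gamma_b\|\nabla Z_b\|\le3200\,C_0\kappa\,2^{-j}. \tag{14}$$

Since $\eta_i$ is orthogonal to all the blocks, we also have

$$\eta_i^T\nabla F_S(x)=Ay_i-\sigma'(y_i)-2(X_i)_+. \tag{15}$$

**Proposition 7.3** *Let $x\in\mathcal A_i$ satisfy $y_i\le2\tau$, and $y_l\le\tau$ for $i<l\le m$. Suppose that $G_i(x)\ge1/2$, or that epoch $i$ has a single stage. Then $\|\nabla F_S(x)\|>1/(10\lambda)$.*

**Proof.** Assume that $\|\nabla F_S(x)\|\le1/(10\lambda)$. If the epoch has a single stage, then $\theta_i=1$ and $A\ge1$. If $G_i\ge1/2$, then $\sum_b\nu_b\ge\frac45G_i\ge\frac25$. So $A\ge2/5$ in both cases.

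*The recent blocks.* Let $b>\beta-W$ be a stage of the epoch, and let $t=\lambda U_b^Tx$. Take the inner product of (13) with $\lambda$ times the $j$-th column of $U_b$. The other blocks after $\beta-W$ contribute nothing. By (14), the blocks up to $\beta-W$ contribute at most $1/10$. Thus

$$\big|At_j-\gamma_b\lambda^2\partial_jZ(t)\big|\le\tfrac15\le\tfrac A2 .$$

By Proposition 5.2(a), this gives $-1/2\le t_j<3$ for all $j$. If $Z_b<15/16$, Proposition 5.2(b) then gives $\gamma_b\kappa^2/4\le5A/2$, so that $\gamma_b\le8030/\kappa^2<1/200$. Hence, for these stages,

$$\gamma_b\ge\tfrac1{200}\quad\Longrightarrow\quad Z_b\ge\tfrac{15}{16}. \tag{16}$$

*The point is close to the center.* We split $x-c_i$ into three orthogonal parts.

- The part along $\eta_i$ is $y_i$. By (15), $y_i\ge-1/(4\lambda)$, so $|y_i|\le2\tau$.
- The part in the span of the blocks $b>\beta-p$ of the epoch has squared norm at most $9p\ell/\lambda^2=9p/\kappa^2$.
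- By (13), (14) and $A\ge2/5$, the remaining part has norm at most $1/(4\lambda)+8000\,C_0/\kappa\le8001\,C_0/\kappa$.

By (5) we conclude that $q_i\le1/8$.

*The exit is open.* We claim that some stage $b>\beta-12$ of the epoch has $E_b\ge1/30$. For a single stage, $E_\beta\ge1-\frac12-\frac18$. In the other case, the stages $b\le\beta-12$ contribute at most $500\cdot2^{-11}<1/4$ to $G_i$. The remaining weights sum to at most $160$, so one of the remaining stages has $(E_b)_+^2\ge1/640$. This proves the claim.

For such a stage, $\gamma_b\ge320\cdot2^{-11}/30>1/200$, and (16) gives $Z_b\ge15/16$. If $b<\beta$, then $E_{b+1}\ge\frac{15}{16}-\frac12-\frac18>\frac1{30}$, and the argument repeats. By induction $Z_\beta\ge15/16$. Therefore $X_i\ge\frac5{16}-2\tau>\frac14$, and (15) yields

$$\eta_i^T\nabla F_S(x)\le803\cdot2\tau-\tfrac12<-\tfrac13 .$$

This contradicts our assumption. □

The next result is the one which we apply to the best point of a run.

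**Proposition 7.4** *Let $m\ge1$ and $\beta=b_m$. Let $x$ satisfy $y_m\le\tau$ and $F_S(x)\le F_S(0)$. If $\beta\ge2$, suppose also that $F_S(x)\le F_S(\bar x)$ for some $\bar x$ with*

$$Z_{\beta-1}(\bar x)-q_i(\bar x)>\tfrac38,$$

*where $i$ is the epoch of stage $\beta-1$. Then $\|\nabla F_S(x)\|>1/(10\lambda)$.*

**Proof.** By Proposition 7.1(a), $\|x\|<r$. If $\beta\ge2$, then $q_i(\bar x)<5/8$ and $Z_{\beta-1}(\bar x)>3/8$, so $E_{\beta-1}(\bar x)>1/4$. Proposition 7.1(b) at $\bar x$ then gives

$$F_S(x)\le-(i-1)h+\varphi_{\theta_i}(5/8)-5\cdot2^{\,\beta-1-b_i}. \tag{17}$$

*Case 1: the last epoch has at least two stages.* Then $i=m$, and (17) gives

$$F_S(x)+(m-1)h\le\varphi_{\theta_m}(0)-\tfrac{15}8<4 .$$

If $x\notin\mathcal A_m$, then $F_S(x)=F_{S\setminus\{\beta\}}(x)\ge4-(m-1)h$ by Proposition 7.1(c), which is impossible. So $x\in\mathcal A_m$, and

$$\varphi_{\theta_m}(q_m)-G_m-(X_m)_+^2\le\varphi_{\theta_m}(0)-\tfrac{15}8 .$$

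Since $X_m\le1$, we get $G_m\ge7/8$, and Proposition 7.3 applies.

*Case 2: the last epoch has a single stage.* If $x\in\mathcal A_m$, Proposition 7.3 applies. We may therefore assume that $x\notin\mathcal A_m$ and $\|\nabla F_S(x)\|\le1$. If $m\ge2$, then $i=m-1$ and $b_i=\beta-1$, so (17) gives

$$F_S(x)\le-(m-2)h-1. \tag{18}$$

By Proposition 7.1(c), this excludes the balls $\mathcal A_1,\dots,\mathcal A_{m-2}$. Two possibilities remain.

Suppose first that $m\ge2$ and $x\in\mathcal A_{m-1}$, and write $y=y_{m-1}$. By (15), $\sigma'(y)\le1+803\sqrt8<a$, so $y<2\tau$. Using (15) again we get $\sigma'(y)\le2$, and (8) gives $\sigma(y)\le2\tau$. Moreover $X_{m-1}\le\frac12+2\tau$. By (18) and Proposition 7.1(b),

$$G_{m-1}\ge1-2\tau-\big(\tfrac12+2\tau\big)^2>\tfrac12 .$$

So Proposition 7.3 applies to epoch $m-1$.

Suppose finally that $x$ lies in none of $\mathcal A_1,\dots,\mathcal A_m$. Then

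$$\nabla F_S(x)=x-\sum_{l<m}\sigma'(y_l)\eta_l .$$

If $y_l\ge2\tau$ for all $l<m$, which includes the case $m=1$, this vector is $x-c_m$. Its norm is at least $\sqrt8$, a contradiction. Otherwise some $l<m$ has $y_l<2\tau$ and $\sigma'(y_l)\le1+2\tau$. Then (7) and (8) give $F_S(x)\ge-(m-2)h-2\tau$, contrary to (18). □

## 8 How to defeat a given method

We choose the vectors of Assumption 7.1 at random and disclose them gradually, as is usual with chain functions [2, 6]. The set $S$ is built during the run: it records the stages in which the method reads values or stops. There are few such sets, so one of them defeats the method with a probability which we can bound from below.

**Proposition 8.1** *There is an absolute constant $C_2\ge1$ with the following property. Let $1\le T\le N$ and $\ell\ge16$ be integers, and set $B=1+\lfloor4T/\ell\rfloor$ and $\mu=\min\{s+1,B\}$. Assume that*

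$$C_2\,\mu\ell\le K,\qquad n\ge C_2\,\mu\ell\log(\ell N),\qquad R\ge C_2\sqrt{\Delta/L}. \tag{19}$$

*(a) For every method there is $f\in\mathcal F$ on which the probability of failure, for the budget $(T,N,s)$, is at least*

$$\frac34\Big[\sum_{m=1}^{\mu}\binom Bm\Big]^{-1}.$$

*(b) Let $s=0$, and let the method satisfy the hypotheses of Theorem 4.1(d). Then on some $f\in\mathcal F$ it exceeds the budget with probability at least $3/4$.*

**Proof.** *Scaling.* Let $\varrho=\sqrt{\Delta/(L\mu)}$ and

$$f_S(x)=\frac{L\varrho^2}{C_1}F_S(x/\varrho).$$

By Proposition 7.1(a), $f_S\in\mathcal F$ if $C_2\ge3a$. If $C_2\ge C_1^4$, then $\|\nabla F_S(x)\|>1/(10\lambda)$ implies

$$\|\nabla f_S(\varrho x)\|>\frac1{C_1^2}\sqrt{\frac{L\Delta}{\mu\ell}}\ge\varepsilon .$$

The scaling does not depend on $S$. We may therefore work with the functions $F_S$ and the accuracy $1/(10\lambda)$.

*The random vectors.* For large $C_2$, (19) gives $\mu\le n/4$ and $W\ell\le n/4$. Fix a subspace $V$ of dimension $\lfloor n/2\rfloor$.

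Draw each $\eta_i$ uniformly among the unit vectors of $V$ orthogonal to its predecessors. Independently, draw each $u_j$ uniformly among the unit vectors of $V^\perp$ orthogonal to its last $W\ell-1$ predecessors, or to all of them if there are fewer. Then Assumption 7.1 holds. Given its predecessors, each vector is uniform on the unit sphere of a subspace of dimension at least $n/4$.

*A simulated run.* We keep a state $(S',b)$, with $i=|S'|+1$, and a counter $j$. The *disclosed* vectors are $\eta_1,\dots,\eta_{i-1}$, the blocks before $b$, and the first $j$ columns of block $b$. A tilde indicates that the undisclosed columns are replaced by zero. Initially $S'=\emptyset$, $b=1$ and $j=0$.

When the method submits a list of points, we proceed as follows.

1. Replace $j$ by $\min\{j+1,\ell\}$.
2. If some submitted point has $\tilde Z_b(x)-q_i(x)>3/8$, stage $b$ *ends*. In that case add $b$ to $S'$ if a readout was made while $b$ was the current stage. Then replace $b$ by $b+1$ and set $j=1$.
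3. Report the ranking of all the evaluated points according to $\tilde H$, for the updated state.

A readout is answered by formula (11), with $\tilde H$ in place of $H$ and with $b_i=b$.

The simulation terminates when the method stops, when it is about to exceed the budget, or when stage $B$ would end. If it receives answers for which it is not defined, we let it stop. Each element of $S'$ uses a different readout, so $|S'|\le\min\{s,B-1\}$. Thus $i\le\mu$ throughout.

*The good event.* Let $\mathcal G$ be the event that

$$|u^Tx|\le\frac1{2\lambda}$$

for every evaluated $x$ with $\|x\|<2r$, and every vector $u$, of either sequence, which was undisclosed when $x$ was submitted.

The simulation uses only disclosed vectors, and each sequence is disclosed in order. Fix one vector $u$ and the index of one evaluation. Condition on the seed, on the other sequence, and on the predecessors of $u$. These data determine whether that evaluation is submitted while $u$ is undisclosed, and in that case they determine the point. So Proposition 5.3 applies.

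There are at most $B\ell+\mu\le10\ell N$ vectors, and $128\lambda^2r^2=1152\,\kappa^2a^2\mu\ell$. Therefore, for large $C_2$,

$$1-\Pr(\mathcal G)\le20\,\ell N^2\exp\Big(-\frac n{128\lambda^2r^2}\Big)\le\frac14 .$$

*Three facts on $\mathcal G$.* First, the tildes change nothing. Take an evaluated point with $\|x\|<2r$. Unless the current block is fully disclosed, its columns from the $j$-th on were undisclosed when the point was submitted. By Proposition 5.2(c), in either case

$$\tilde Z_b(x)=Z_b(x)\le j/\ell .$$

This holds both in step 2 and in step 3. Points with $\|x\|\ge2r$ lie outside all the balls, so the blocks affect neither step for them.

Second, after step 2 all the evaluated points are early for the current state. Let $\|x\|<2r$. The first condition in (10) follows from $1/(2\lambda)\le\tau$. Every block which was wholly undisclosed when $x$ was submitted has $Z_{b'}(x)\le1/\ell\le1/16$. This gives the second condition, and also the third when a new stage has just begun. When the stage continues, the third condition holds for the new points by step 2, and for the old ones by induction.

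Third, a stage can end only when $j>3\ell/8$. Each completed stage therefore lasts at least $3\ell/8-1\ge\ell/4$ generations. At most $\lfloor4T/\ell\rfloor=B-1$ stages end, so the simulation never terminates through the end of stage $B$.

*The simulated run is a true run.* Let $(S',b)$ be the final state, and set $S=S'\cup\{b\}$. This set continues every state of the simulation. It also contains every stage in which a readout was made. On $\mathcal G$, Proposition 7.2 shows that every answer was the true answer for $F_S$. The method, run on $F_S$ with the same seed, thus follows the simulation.

If it is about to exceed the budget, it fails. If it stops, its best point $x$ satisfies $F_S(x)\le F_S(0)$, so $\|x\|<r$. Since $x$ is early, $y_{|S|}\le\tau$. If $b\ge2$, then $x$ is also no worse than the evaluated point $\bar x$ which ended stage $b-1$. Proposition 7.4 gives $\|\nabla F_S(x)\|>1/(10\lambda)$, and again the method fails.

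*Proof of (a).* With probability at least $3/4$, over the vectors and the seed, the method fails on $F_S$ for at least one set with $1\le|S|\le\mu$. There are $\sum_{m=1}^\mu\binom Bm$ such sets. For one fixed set, the probability of failure is therefore at least the stated bound. By Fubini's theorem the same is true for some fixed choice of the vectors.

*Proof of (b).* Here $S'=\emptyset$ throughout. If $\mathcal G$ occurs and the simulated method stops, it returns a point with too large a gradient for one of $F_{\{1\}},\dots,F_{\{B\}}$. By hypothesis this has probability zero. So, with probability at least $3/4$, $\mathcal G$ occurs and the method tries to exceed the budget. The set $\{B\}$ continues every state, so the method does the same on $F_{\{B\}}$. Fix the vectors by Fubini's theorem. □

**Proof of Theorem 4.1(b)–(d).** Take $C=C_2$ and $c=1/(88\,C_2)$. Set $K_0=\lfloor K/C_2\rfloor$. The assumption $s+1\le cK$ gives $K_0\ge16(s+1)$ and $K_0\ge K/(2C_2)$. Every generation contains an evaluation, so we may assume $T\le N$.

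(b) Whenever $\mu\ell\le K_0$, the hypothesis $n\ge K\log(KN)$ implies (19).

Suppose first that $T<K_0/4$, and take $\ell=K_0$. Then $B=\mu=1$, and Proposition 8.1(a) gives a probability of failure of at least $3/4>\delta$. Hence $T\ge K_0/4$.

Now take $\ell=\lfloor K_0/(s+1)\rfloor$, so that $\ell\ge16$ and $\ell\ge K_0/(2(s+1))$. Then

$$s+1\le B\le\frac{12\,(s+1)\,T}{K_0},\qquad \mu=s+1 .$$

Using $\sum_{m\le\mu}\binom Bm\le(eB/\mu)^\mu$ in Proposition 8.1(a), we obtain

$$\delta\ge\frac34\Big(\frac{K_0}{33\,T}\Big)^{s+1}\ge\Big(\frac{K_0}{44\,T}\Big)^{s+1}.$$

Therefore $T\ge(K_0/44)\,\delta^{-1/(s+1)}\ge cK\delta^{-1/(s+1)}$.

(c) Take $\ell=16$. If $n\ge16\,C_2(s+1)\log(16N)$, then (19) holds, and Proposition 8.1(a) gives a positive probability of failure. So $\log(16N)>n/(16\,C_2(s+1))\ge cn/(s+1)$.

(d) Let $N=\lfloor e^{cn}/16\rfloor$. If $N=0$ there is nothing to prove. Otherwise apply Proposition 8.1(b) with $s=0$, $\ell=16$ and $T=N$. A run which exceeds this budget makes at least $N+1$ evaluations. □

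## 9 Conclusions

We have measured a modification of PSO by the number $s$ of times it reads function values, and we have asked that it stop with $\|\nabla f(p_g)\|\le\varepsilon$. Under the hypotheses of Theorem 4.1(b), the optimal number of generations is of the order $K\delta^{-1/(s+1)}$. It is attained with one-bit tests, and complete readouts do not improve it.

The result also explains a design choice in [5]. In high dimension, with the radius allowed in Theorem 4.1, a method which must always stop at an $\varepsilon$-stationary best point, at polynomial cost, has to read function values $\Omega(K)$ times in the worst case. Up to a constant, this is one test for each iteration of a method with optimal iteration count. If a probability $\delta$ of failure is accepted, about $\log_2(1/\delta)$ tests at random times are enough.

Three points are not settled here. In (a)–(b) we determine the number of generations, but the number of evaluations only within a factor $O(n)$. In (c) we do not know the best dependence of the exponent on $s$ and $\varepsilon$. Finally, the constants in the lower bounds are very far from optimal, so these bounds describe orders of growth and not problems of practical size.
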